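# A short convergence proof for distributed quantized mirror descent over time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convergence theorem of Xiong, Zhang, Yuan and Xu for distributed quantized mirror descent (DQMD), with all of its constants and for both of its quantizers. The setting is theirs. The $N$ local objectives are strongly convex with bounded subgradients on a bounded convex set. The mirror map is smooth and strongly convex, and its Bregman divergence is convex in the second argument. The weights are doubly stochastic with nonzero entries at least $\epsilon$, and the graph is strongly connected over blocks of $H$ steps. Every node has a self-loop, a convention without which the theorem is shown to fail. The proof uses no products of weight matrices and no mixing estimate. It rests on one observation: an averaging step lowers the sum of pairwise distances between the nodes by at least the weighted distance that the messages travel. As a by-product, the network constant of the theorem, which is at least $4N^2H/\epsilon$, is replaced by $NH/\epsilon$.

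**Keywords** distributed convex optimization, strongly convex optimization, mirror descent, quantized communication, pairwise distances

## 1 Introduction

In distributed convex optimization, the nodes of a network minimize a sum of private objectives by alternating local descent with averaging [1–3]. Xiong et al. [4] studied a mirror descent method of this kind in which the messages are quantized and the graph is directed and time-varying. Their main result, Theorem 1 of [4], bounds the squared error of each node's time-averaged state by a multiple of $\ln(T)/T$ plus explicit quantization terms.

Most of the work in such a result goes into bounding the disagreement between the nodes. Following [1–3], the proof in [4] expands each state and the network average in products of weight matrices. It then invokes the geometric convergence of these products and sums the resulting convolutions. The convergence estimate is itself a substantial result, quoted there without proof. With the constants used in [4], it goes back to Nedić et al. [5, 6], who derive it from the decay of the sample variance by sorting the states and tracking the first crossing of each cut. The expansion is also the method of the recent monograph [7, Section 2.3], there for a fixed graph. The simplified analysis of Qiu et al. [8] treats a different algorithm, which averages in the dual space with a fixed symmetric matrix. We know of no proof of the theorem of [4] that avoids a mixing estimate.

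The theorem, however, needs only the disagreement summed over time. We bound this sum directly, using the sum of pairwise distances as a potential. This quantity is Gini's mean difference up to normalization, and its monotonicity under doubly stochastic maps is classical [9, 10]. For scalar states it is a weighted sum of the sorted states, and potentials of that type were used for consensus by Hendrickx and Tsitsiklis [11] and by Bolouki and Malhamé [12]. Summing edge lengths over all time is the idea of Chazelle's $s$-energy [13], and his proof in [14] pays for these lengths with weighted pairwise distances. His general bounds do not assume double stochasticity and are exponential in $N$. The descent part of our proof is the standard mirror descent argument [3, 4, 15, 16], with the telescoping for step sizes of order $1/t$ familiar from [17].

The contributions are as follows.

(1) The cumulative disagreement is bounded using only the triangle inequality and a path in a connected graph (Lemmas 1 and 2). This replaces both the expansion in [4] and the mixing theorem behind it.

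(2) Under Assumptions 1–6 below, one error bound is proved along every trajectory (Theorem 1). Both parts of the theorem of [4] follow by substituting the size of the quantization error (Theorem 2). No result of [4], or of the other papers cited, is assumed.

Section 2 fixes the setting, and Section 3 contains the proof. Section 4 treats a third quantizer, Section 5 gives two examples, and Section 6 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. Node indices in sums and maxima range over $[N]$. For a tuple $x=(x_1,\dots,x_N)$ of vectors,
$$G(x)=\sum_{i,k}\|x_i-x_k\|,\qquad \operatorname{diam}(x)=\max_{i,k}\|x_i-x_k\|.$$

## 2 Problem and algorithm

### 2.1 Problem formulation

Let $U\subseteq\mathbb R^n$ be a convex set with more than one point. Node $i$ holds a convex function $f_i$, whose subgradient at $u$ is denoted by $d_i(u)$. The problem is
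$$\min\ f(u)=\sum_{i}f_i(u)\quad\text{s.t. } u\in U,$$
and a minimizer $u^*$ is assumed to exist. At time $t$, node $i$ receives from node $j$ when $(i,j)$ lies in the edge set $\xi(t)$, and gives the message the weight $W_{ij}^t$.

### 2.2 Assumptions and basic facts

For a differentiable function $\varphi$, the Bregman divergence is
$$B_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle .$$
The following six assumptions are those of [4].

**Assumption 1.** There are $\epsilon\in(0,1)$ and an integer $H\ge1$ with these properties.

(i) $W^t_{ij}\ge\epsilon$ if $(i,j)\in\xi(t)$, and $W^t_{ij}=0$ otherwise. Each $(i,i)$ belongs to $\xi(t)$.

(ii) Each matrix $W^t$ is doubly stochastic.

(iii) For each integer $s\ge0$, the graph on $[N]$ with edge set $\bigcup_{t=sH+1}^{(s+1)H}\xi(t)$ is strongly connected.

**Assumption 2.** On $U$, the function $\varphi$ is $\delta_\varphi$-strongly convex with $\delta_\varphi>0$, and $\nabla\varphi$ is $L_\varphi$-Lipschitz.

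**Assumption 3.** For some $\delta_f>0$ and all $i\in[N]$, $a,b\in U$,
$$f_i(a)\ge f_i(b)+\langle d_i(b),a-b\rangle+\delta_fB_\varphi(a,b).$$

**Assumption 4.** For each $a\in U$, the function $B_\varphi(a,\cdot)$ is convex on $U$.

**Assumption 5.** $\|d_i(u)\|\le D$ for all $i\in[N]$ and $u\in U$.

**Assumption 6.** $\|u^*-u\|\le M$ for all $u\in U$.

**Remark 1.** The self-loops in Assumption 1(i) are left implicit in [4]. They are an explicit hypothesis of the mixing estimate on which its proof relies [6, Assumption 1]. Example 1 shows that the theorem is false without them.

Put $\mu=\delta_f\delta_\varphi$. Assumption 2 gives $B_\varphi(a,b)\ge\frac{\delta_\varphi}2\|a-b\|^2$ on $U$, and also $L_\varphi\ge\delta_\varphi$. We use two standard facts. First, for $z,a,b\in U$,
$$B_\varphi(z,b)\le B_\varphi(z,a)+\langle\nabla\varphi(a)-\nabla\varphi(b),z-b\rangle, \tag{1}$$
because the right side minus the left side equals $B_\varphi(b,a)\ge 0$. This is the three-point identity of [15].

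Second, for $u\in U$,
$$f(u)-f(u^*)\ge\frac{N\mu}2\|u-u^*\|^2. \tag{2}$$
To see this, let $z=u^*+s(u-u^*)$ with $0<s<1$, and let $g=\sum_id_i(z)$. Then $\langle g,z-u^*\rangle\ge f(z)-f(u^*)\ge0$, so $\langle g,u-z\rangle\ge0$. Assumption 3 now gives $f(u)\ge f(u^*)+\frac{N\mu}2\|u-z\|^2$, and we let $s\to0$.

### 2.3 Quantizers

Both quantizers act on each coordinate separately. The deterministic quantizer $Q_d^t$ rounds down to a multiple of $1/\Delta_d^t$. The probabilistic quantizer $Q_p^t$ rounds at random to an adjacent multiple of $1/\Delta_p^t$, in such a way that the mean is preserved. A random variable confined to an interval of length $l$ has variance at most $l^2/4$. Hence, for every $v\in\mathbb R^n$,
$$\|Q_d^t(v)-v\|\le\frac{\sqrt n}{\Delta_d^t},\qquad \mathbb E\|Q_p^t(v)-v\|\le\frac{\sqrt n}{2\Delta_p^t}. \tag{3}$$

### 2.4 Distributed quantized mirror descent algorithm

Let $Q^t$ be either quantizer, and let $\gamma_t=1/(\delta_ft)$. Starting from given points $u_i^1\in U$, the DQMD algorithm of [4] computes
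$$\nabla\varphi(w_i^t)=\nabla\varphi(u_i^t)-\gamma_td_i(u_i^t),\qquad v_i^t=\arg\min_{u\in U}B_\varphi(u,w_i^t), \tag{4}$$
$$p_i^t=\begin{cases}Q^t(v_i^t),&\text{if }Q^t(v_i^t)\in U,\\ v_i^t,&\text{otherwise},\end{cases} \tag{5}$$
$$u_i^{t+1}=\sum_jW_{ij}^t\,p_j^t. \tag{6}$$
As in [4], step (4) is taken to be well defined. The points $u_i^t,v_i^t,p_i^t$ all lie in $U$. We write $u^t=(u_1^t,\dots,u_N^t)$, and similarly $p^t$. We also set
$$A=\sum_i\|u_i^1\|,\qquad \kappa=\frac{NH}{\epsilon},\qquad q_t=\frac1N\sum_i\|p_i^t-v_i^t\|,\qquad \hat u_j^T=\frac1T\sum_{t=1}^Tu_j^t .$$

## 3 Convergence analysis

Three lemmas precede the main results. Lemma 1 concerns one averaging step, Lemma 2 turns it into a bound on the disagreement, and Lemma 3 concerns one local step.

**Lemma 1.** Let $W$ be doubly stochastic, let $y_1,\dots,y_N\in\mathbb R^n$, and let $z_i=\sum_jW_{ij}y_j$. Then
$$G(z)+\sum_{i,j}W_{ij}\|z_i-y_j\|\le G(y).$$

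*Proof.* For $i\ne k$, convexity of the norm gives $\|z_i-z_k\|\le\sum_jW_{ij}\|y_j-z_k\|$. Sum over these pairs, and add to both sides the omitted terms $i=k$ of the right side. Since the columns of $W$ sum to one,
$$G(z)+\sum_{i,j}W_{ij}\|y_j-z_i\|\le\sum_{j,k}\|y_j-z_k\|\le\sum_{j,k,l}W_{kl}\|y_j-y_l\|=G(y).\qquad\square$$

**Lemma 2.** Let Assumption 1 hold. Let the vectors $p_i^t$ be arbitrary, let $u^t$ satisfy (6), and put $r_t=\sum_i\|p_i^t-u_i^t\|$. Then, for every $T\ge1$,
$$\sum_{t=1}^T\operatorname{diam}(u^t)\le2\kappa\Big(A+\sum_{t=1}^Tr_t\Big). \tag{7}$$

*Proof.* The claim does not involve times after $T$, so we may take $p^t=u^t$ for $t>T$. Let
$$\ell_t=\sum_{i,j}W_{ij}^t\|u_i^{t+1}-u_j^t\| .$$
The triangle inequality and Lemma 1 give $\ell_t\le r_t+G(p^t)-G(u^{t+1})$. The triangle inequality also gives $G(p^t)\le G(u^t)+2(N-1)r_t$ and $G(u^1)\le2NA$. Telescoping, we obtain
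$$\sum_{t\ge1}\ell_t\le 2N\Big(A+\sum_{t=1}^Tr_t\Big). \tag{8}$$

Fix a block of times $I=\{sH+1,\dots,(s+1)H\}$. Form an undirected graph by joining $(j,\tau)$ to $(i,\tau+1)$ whenever $\tau\in I$ and $W_{ij}^\tau>0$. Give this edge the length $\|u_i^{\tau+1}-u_j^\tau\|$. By Assumption 1(i), the total length of the edges is at most $\epsilon^{-1}\sum_{\tau\in I}\ell_\tau$.

This graph is connected: the self-loops link all copies of the same node, and Assumption 1(iii) links the different nodes. For $t\in I$, any two vertices $(i,t)$ and $(k,t)$ are therefore joined by a path with no repeated edge. The triangle inequality along this path gives
$$\operatorname{diam}(u^t)\le\frac1\epsilon\sum_{\tau\in I}\ell_\tau .$$
Summing over the $H$ times in each block and then over the blocks, we get (7) from (8). $\square$

**Lemma 3.** Let Assumptions 2, 3, 5 and 6 hold. Fix $i$ and $t$, and write $u,v,p$ for $u_i^t,v_i^t,p_i^t$. Then $\|v-u\|\le D/(\mu t)$, and
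$$f_i(u)-f_i(u^*)\le\delta_f\big[(t-1)B_\varphi(u^*,u)-tB_\varphi(u^*,p)\big]+\frac{D^2}{\mu t}+\delta_fML_\varphi\,t\|p-v\|. \tag{9}$$

*Proof.* With $d=d_i(u)$, the optimality condition for (4) is
$$\langle\nabla\varphi(u)-\nabla\varphi(v),z-v\rangle\le\gamma_t\langle d,z-v\rangle\qquad\text{for all }z\in U. \tag{10}$$
Taking $z=u$ gives $\delta_\varphi\|u-v\|^2\le\gamma_tD\|u-v\|$, which is the first claim.

Next, apply (1) with $z=u^*$, first to $(a,b)=(v,p)$ and then to $(a,b)=(u,v)$. Bound the first inner product by Assumptions 2 and 6, noting that $p\in U$. Bound the second by (10). This gives
$$B_\varphi(u^*,p)\le B_\varphi(u^*,u)+\gamma_t\langle d,u^*-v\rangle+ML_\varphi\|p-v\| .$$
By Assumptions 3 and 5 and the first claim,
$$\langle d,u^*-v\rangle=\langle d,u^*-u\rangle+\langle d,u-v\rangle\le f_i(u^*)-f_i(u)-\delta_fB_\varphi(u^*,u)+\frac{D^2}{\mu t}.$$
Substituting and multiplying by $1/\gamma_t=\delta_ft$ yields (9). $\square$

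The lemmas combine into a bound that holds for every realization of the quantization errors.

**Theorem 1.** Let Assumptions 1–6 hold, let $\gamma_t=1/(\delta_ft)$, and put $h_T=\sum_{t=1}^T1/t$. Then, for every $j\in[N]$ and $T\ge1$,
$$T\|\hat u_j^T-u^*\|^2\le\frac{2D^2}{\mu^2}(1+2\kappa N)h_T+\frac{4\kappa D}{\mu}A+\frac{2ML_\varphi}{\delta_\varphi}\sum_{t=1}^Tt\,q_t+\frac{4\kappa DN}{\mu}\sum_{t=1}^Tq_t. \tag{11}$$

*Proof.* Assumption 4 and double stochasticity give $\sum_iB_\varphi(u^*,u_i^{t+1})\le\sum_iB_\varphi(u^*,p_i^t)$. When (9) is summed over $i$ and $t$, the bracketed terms therefore telescope to a nonpositive number. Thus
$$\sum_{t=1}^T\sum_i\big(f_i(u_i^t)-f_i(u^*)\big)\le\frac{ND^2}{\mu}h_T+N\delta_fML_\varphi\sum_{t=1}^Tt\,q_t .$$
By Assumption 5, $f_i(u_j^t)\le f_i(u_i^t)+D\operatorname{diam}(u^t)$. Convexity of $\|\cdot\|^2$ and (2) now give
$$\begin{aligned}T\|\hat u_j^T-u^*\|^2&\le\frac2{N\mu}\sum_{t=1}^T\big(f(u_j^t)-f(u^*)\big)\\&\le\frac{2D^2}{\mu^2}h_T+\frac{2ML_\varphi}{\delta_\varphi}\sum_{t=1}^Tt\,q_t+\frac{2D}{\mu}\sum_{t=1}^T\operatorname{diam}(u^t).\end{aligned}$$
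Finally, Lemma 3 gives $r_t\le ND/(\mu t)+Nq_t$, and inserting (7) proves (11). $\square$

To state the theorem of [4], put
$$\theta_1=\Big(1-\frac{\epsilon}{4N^2}\Big)^{-2},\qquad\theta_2=\Big(1-\frac{\epsilon}{4N^2}\Big)^{1/H},\qquad K=\frac{\theta_1\theta_2}{1-\theta_2}.$$
We correct two evident misprints in its statement: $L$ for $L_\varphi$ in part (a), and $\Delta_d^t$ for $\Delta_p^t$ in part (b).

**Theorem 2** (Theorem 1 of [4]). Let Assumptions 1–6 hold, and let $\gamma_t=1/(\delta_ft)$. Let $j\in[N]$ and $T\ge3$.

(a) With the deterministic quantizer,
$$\|\hat u_j^T-u^*\|^2\le O_d\frac{\ln T}{T}+\frac{E_d^1+E_d^2+E_d^3+E_d^4}{T},$$
where
$$O_d=\frac{2D^2}{\mu^2}(1+4KN),\qquad E_d^1=\frac{2D}{\mu}(1+2K)A,\qquad E_d^2=\frac{2n}{\delta_\varphi}\Big(L_\varphi-\frac{\delta_\varphi}2\Big)\sum_{t=1}^T\frac t{(\Delta_d^t)^2},$$
$$E_d^3=\frac{2ML_\varphi\sqrt n}{\delta_\varphi}\sum_{t=1}^T\frac t{\Delta_d^t},\qquad E_d^4=\frac{4KDN\sqrt n}{\mu}\sum_{t=1}^T\frac1{\Delta_d^t}.$$

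(b) With the probabilistic quantizer,
$$\mathbb E\|\hat u_j^T-u^*\|^2\le O_p\frac{\ln T}{T}+\frac{E_p^1+E_p^2+E_p^3}{T},$$
where $O_p=O_d$, $E_p^1=E_d^1$, and
$$E_p^2=\frac{ML_\varphi\sqrt n}{\delta_\varphi}\sum_{t=1}^T\frac t{\Delta_p^t},\qquad E_p^3=\frac{2KDN\sqrt n}{\mu}\sum_{t=1}^T\frac1{\Delta_p^t}.$$

*Proof.* Let $a=\epsilon/(4N^2)$. Bernoulli's inequality gives
$$\theta_2^{-1}=\Big(1+\frac a{1-a}\Big)^{1/H}\le1+\frac a{H(1-a)},\qquad\text{so}\qquad K=\frac{\theta_1}{\theta_2^{-1}-1}\ge\frac Ha=4N\kappa .$$
Since $\kappa\ge1$, it follows that $2(1+2\kappa N)\le1+4KN$. Also $h_T\le1+\ln T\le2\ln T$ for $T\ge3$. The first two terms of (11) are therefore at most $O_d\ln T$ and $E_d^1$.

By (5), $\|p_i^t-v_i^t\|\le\|Q^t(v_i^t)-v_i^t\|$. In case (a), (3) gives $q_t\le\sqrt n/\Delta_d^t$, so the last two terms of (11) are at most $E_d^3$ and $E_d^4$. The remaining term $E_d^2$ is nonnegative because $L_\varphi\ge\delta_\varphi$.

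In case (b), applying (3) conditionally on $v_i^t$ gives $\mathbb Eq_t\le\sqrt n/(2\Delta_p^t)$. The expectations of the last two terms of (11) are then at most $E_p^2$ and $E_p^3$. $\square$

**Remark 2.** Theorem 1 is sharper than Theorem 2. Each term proportional to $K$ is reduced by a factor of at least $4N$, and $E_d^2$ is absent. The network-independent part of the coefficient of $\ln T$ doubles, because Lemma 3 omits the usual completion of a square, but the first gain absorbs this.

**Remark 3.** The key step is the addition of the terms $i=k$ in Lemma 1. Convexity allows a positive amount for the distance from $z_i$ to itself, which is in fact zero, and this surplus pays for the edges into node $i$. The edge lengths are not squared, so they add along a path without loss. This is why Lemma 2 needs no sorting, no cuts and no rate of contraction.

## 4 Discussion for a special case

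Section 4 of [4] considers a quantizer that rounds each coordinate toward zero to a multiple of $1/\Delta^t$, and whose output is always transmitted. The proof of Theorem 1 uses nothing about step (5) except that $p_i^t\in U$. It therefore covers this quantizer whenever the rounding maps $U$ into itself. This holds, for instance, when $U$ is a coordinate box containing the origin or a Euclidean ball centered at the origin. In that case (11) holds with $q_t\le\sqrt n/\Delta^t$, and so does Theorem 2(a) with $\Delta_d^t=\Delta^t$.

## 5 Examples

The following two examples examine the self-loop convention and the constant in Lemma 2. Neither is needed for the proof.

**Example 1** (self-loops cannot be dropped). Take $N=2$, $U=[-1,1]$ and $\varphi(u)=u^2/2$. Let $f_i(u)=(u-c_i)^2/2$ with $c_1=1$ and $c_2=-1$, so that $u^*=0$ and $\delta_f=1$. Let $W^t$ be the identity when $t\equiv1\pmod3$, and the matrix that exchanges the two nodes otherwise. All the assumptions except the self-loop condition hold, with $H=3$ and $\epsilon=1/2$. Use the deterministic quantizer with $\Delta_d^t=t^3$, so that the bound in Theorem 2(a) tends to zero.

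Here $v_i^t=(1-1/t)u_i^t+c_i/t$, and the two states are exchanged but never mixed. Follow the state $x^t$ that starts at node 1. Its location $i(t)$ runs through $1,1,2,1,1,2,\dots$, and
$$\big|t\,x^{t+1}-(t-1)x^t-c_{i(t)}\big|\le t^{-2}.$$
Hence $x^t\to1/3$, and likewise the other state tends to $-1/3$. Node 1 holds the first state two thirds of the time, so $\hat u_1^T\to1/9\ne u^*$.

**Example 2** (Lemma 2 has the right order). Let $n=1$, $N\ge2$ and $\epsilon\le1/3$, and let $\Lambda$ be the Laplacian of the path on $[N]$. Put $W^t=I_N-\epsilon\Lambda$ when $H$ divides $t$, and $W^t=I_N$ otherwise, where $I_N$ is the identity matrix. Assumption 1 holds. Take $u_i^1=i$ and $p_i^t=i$ for all $t$.

A nontrivial averaging step moves only the two end nodes, each by $\epsilon$. Thus $\sum_{t\le T}r_t\le2\epsilon T/H$, while $\operatorname{diam}(u^t)\ge N-1-2\epsilon\ge N/6$ for all $t$. Letting $T\to\infty$ shows that the factor $2\kappa$ in (7) cannot be replaced by anything smaller than $\kappa/12$. This concerns Lemma 2 only, and we do not claim that (11) is optimal.

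## 6 Conclusion

Under Assumptions 1–6, the convergence theorem for DQMD follows from two telescoping sums. The sum of pairwise distances controls the disagreement, and the sum of Bregman divergences to the minimizer controls the optimization error. No mixing estimate is needed, one argument serves both quantizers, and the network constant improves by a factor of at least $4N$. Lemmas 1 and 2 hold in any norm and for arbitrary perturbations, so they may also shorten other analyses that need only the cumulative disagreement.
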